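# On the exact $\mathbb L_p$-maxisets of the hard tree procedure and of Lepski's rule

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study function estimation in the white noise model. Autin (2008) found the $\mathbb L_2$-maxiset of the hard tree procedure, a wavelet analogue of Lepski's local bandwidth selection rule. We extend his theorem to every $\mathbb L_p$-loss with $1<p<\infty$, and to Lepski's rule itself. At smoothness $s$, we prove that Lepski's rule has exactly the maxiset of hard thresholding whenever $p>(1+2s)/(1+s)$, in particular for all $p\ge2$. In this range, this answers two questions of Kerkyacharian and Picard. For the Haar kernel the equality fails at the endpoint. The hard tree maxiset is strictly larger than the hard thresholding one for $p=2$, equal to it for $p>2$, and not comparable with it for $p<2$.

**AMS subject classifications:** 62G05, 62G20.

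**Keywords and phrases:** Besov spaces, Lepski's method, maxiset, thresholding methods, tree structure.

## 1. Introduction

An estimator of a function is usually judged by its worst risk over a smoothness class fixed in advance. Many adaptive procedures are nearly optimal for this criterion, so it does little to separate them. Cohen, DeVore, Kerkyacharian and Picard [11] proposed to fix the rate instead, and to describe the set of all functions estimated at that rate, called the maxiset. Identifying it takes a risk bound and a converse theorem, which recovers the regularity of the function from the size of the risk.

The maxiset of hard thresholding is the intersection of a Besov space and a weak Besov space [11, 12]. Kerkyacharian and Picard [13] showed that the maxiset of Lepski's local bandwidth selection rule [14, 15] contains this set. They left open what that maxiset is, and whether it is larger. Autin [2] approached these questions through a wavelet analogue, the hard tree procedure; a rule of this type also appears in Averkamp and Houdré [7]. His main result, Theorem 5.2 of [2], gives the maxiset of this analogue for the quadratic loss. He left open whether it strictly contains the maxiset of hard thresholding.

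Related work treats general thresholding rules under Besov losses [3]. For the quadratic loss, Autin, Freyermuth and von Sachs found the best rule in a family of tree rules [4], and studied combinations of rules [5] and block rules [6]. Autin [1] showed that the hard tree procedure does at least as well as a Haar version of Lepski's rule. Bertin and Rivoirard [10] found the sup-norm maxiset of Lepski's method with a global bandwidth. To our knowledge, no exact converse is known for the local rule with a smooth kernel.

We improve Autin's theorem in two ways.

Firstly, we find the maxiset of the hard tree procedure for every $\mathbb L_p$-loss with $1<p<\infty$ (Theorem 4.2). The case $p=2$ is his theorem, with the same threshold constant. For $p<2$ a further condition on the function is needed.

Secondly, we pass from the analogue to Lepski's rule itself (Theorem 4.3). This is the main result. The difficulty is that the selected bandwidth varies with the point, so contributions of different scales to the bias may cancel, and orthogonality is not available. We show that a counterexample would produce, after rescaling, a non-polynomial function which the noiseless rule reproduces exactly at almost every threshold. We then prove that no such function exists.

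Rescaling followed by a rigidity statement is a familiar scheme in elliptic regularity (see Simon [17]). We choose the threshold by the classical device of Pólya peaks, and the location by a mass transport argument in the spirit of Benjamini and Schramm [8].

Section 2 presents the model and Section 3 the procedures. The maxisets are given in Section 4 and compared in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2. Model and definitions

### 2.1. Model

Fix $1<p<\infty$. We observe
$$X_\epsilon(dt)=f(t)\,dt+\epsilon W(dt),\qquad t\in[0,1),$$
where $f\in\mathbb L_p$ and $W$ is a Brownian motion. Functions and observations are extended with period 1.

Let $\psi$ be a Daubechies wavelet, possibly the Haar wavelet, with at least $N$ vanishing moments. The periodized basis consists of the constant 1 and of functions $\psi_I$ indexed by the dyadic intervals $I=I_{jk}=[k2^{-j},(k+1)2^{-j})\subseteq[0,1)$. We call $j(I)=j$ the level of $I$. The coefficients of $f$ are $\beta_{-1}$ and $\beta_I$. Their observed versions are $y_{-1}$ and $y_I=\beta_I+\epsilon Z_I$, with independent standard Gaussian $Z_I$.

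Fix $0<s<N$, $\eta\ge1$ and $m>0$, and put
$$r=\frac p{1+2s},\qquad u=\frac{s}{\eta(1+2s)},\qquad \lambda_\epsilon=m\epsilon\sqrt{\log(1/\epsilon)},\qquad j_\lambda=\lceil2\eta\log_2(1/\lambda)\rceil .$$
Then $u<1/2$ and $2^{-j_\lambda u}\asymp\lambda^{1-r/p}$. The maxiset of a procedure $\hat f$ is
$$MS(\hat f)=\Big\{f\in\mathbb L_p:\ \limsup_{\epsilon\to0}\lambda_\epsilon^{r-p}\,\mathbb E\|\hat f-f\|_p^p<\infty\Big\}.$$
For $p=2$ the rate $\lambda_\epsilon^{p-r}$ is $\lambda_\epsilon^{4s/(1+2s)}$, as in [2]. The letters $c,C$ denote positive constants which may depend on $f$ and on the fixed parameters.

### 2.2. Definitions

Put $w_I=2^{j(I)(p/2-1)}$. For a set $A$ of intervals, put $w(A)=\sum_{I\in A}w_I$ and $\Pi_Af=\beta_{-1}+\sum_{I\in A}\beta_I\psi_I$. We use the classical equivalence [16, 19]
$$\Big\|\sum_Ic_I\psi_I\Big\|_p\asymp\Big\|\Big(\sum_Ic_I^2|I|^{-1}\mathbf 1_I\Big)^{1/2}\Big\|_p.\tag{2.1}$$
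It shows that deleting coefficients increases the norm by at most a constant factor. A sum of distinct terms of a geometric sequence is comparable to its largest term, so (2.1) also gives the estimates of Temlyakov [18]:
$$\Big\|\sum_{I\in A}\psi_I\Big\|_p^p\asymp w(A),\qquad w\{I:|\langle g,\psi_I\rangle|>\lambda\}\le C\lambda^{-p}\|g\|_p^p.\tag{2.2}$$

**Definition 2.1.** Fix an odd integer $\ell$. The children of $I_{jk}$ are $I_{j+1,2k}$ and $I_{j+1,2k+\ell}$, the second index being taken modulo $2^{j+1}$. The tree generated by a set of intervals consists of these intervals and all their ancestors.

The usual dyadic tree has $\ell=1$. The tree of [2] corresponds to taking for $\ell$ the length of the support of $\psi$.

**Definition 2.2.** We put $H_\lambda=\{I:j(I)<j_\lambda,\ |\beta_I|>\lambda/2\}$, and $T_\lambda$ is the tree generated by $H_\lambda$.

## 3. Construction of the procedures

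### 3.1. Hard thresholding and hard tree procedures

Let $\hat H=\{I:j(I)<j_{\lambda_\epsilon},\ |y_I|>\lambda_\epsilon\}$, and let $\hat T$ be the tree it generates. The two procedures are
$$\tilde f_H=y_{-1}+\sum_{I\in\hat H}y_I\psi_I,\qquad \tilde f_T=y_{-1}+\sum_{I\in\hat T}y_I\psi_I .$$

### 3.2. Lepski's rule

Let $\mathcal P$ be the space of polynomials of degree less than $N$. Let $C^{N-1,1}$ be the class of $C^{N-1}$ functions whose derivative of order $N-1$ is Lipschitz.

**Definition 3.1.** A kernel is a bounded measurable function $K$ on $\mathbb R^2$ such that, for some integer $R$:

- $K(t+1,v+1)=K(t,v)$, and $K(t,v)=0$ for $|t-v|>R$;
- $\int K(t,v)P(v)\,dv=P(t)$ for all $P\in\mathcal P$.

It is *regular* if the functions $K(\cdot,v)$ are bounded in $C^{N-1,1}$, uniformly in $v$. The *Haar kernel* is $\mathbf 1\{\lfloor t\rfloor=\lfloor v\rfloor\}$, with $N=1$.

Smooth compactly supported convolution kernels of sufficient order are regular. So are the projection kernels of sufficiently smooth Daubechies wavelets. We enlarge $R$ so that $\psi$ is supported in $[-R,R]$. Put
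$$K_jf(t)=\int_{\mathbb R}2^jK(2^jt,2^jv)f(v)\,dv,\qquad \hat K_j(t)=\int_{\mathbb R}2^jK(2^jt,2^jv)X_\epsilon(dv)=K_jf(t)+\epsilon\xi_j(t).$$
The periodized kernel is bounded by $C2^j$, has integral 1, and has support of measure at most $2R2^{-j}$. Hence, for a constant $\kappa\ge1$ depending only on $K$,
$$c2^j\le\operatorname{Var}\xi_j(t)\le\kappa^22^j.\tag{3.1}$$

As in [2, Section 3.3], let $\hat\jmath(t)$ be the smallest $j\in\{0,\dots,j_{\lambda_\epsilon}\}$ such that
$$|\hat K_{l+1}(t)-\hat K_l(t)|\le2^{l/2}\lambda_\epsilon\qquad\text{for all }j\le l<j_{\lambda_\epsilon}.\tag{3.2}$$
Lepski's estimator is $\hat f_L(t)=\hat K_{\hat\jmath(t)}(t)$.

## 4. Maxiset results

### 4.1. Maxiset of the hard thresholding procedure

**Definition 4.1.** The Besov space $\mathcal B^u_{p,\infty}$ and the weak Besov space $W_{r,p}$ consist of the $f\in\mathbb L_p$ such that, respectively,
$$\sup_{j\ge0}2^{ju}\Big\|\sum_{j(I)\ge j}\beta_I\psi_I\Big\|_p<\infty,\qquad \sup_{\lambda>0}\lambda^r\,w\{I:|\beta_I|>\lambda\}<\infty .$$

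The next result is known [11, 12]. The Appendix checks it for our values of $m$.

**Theorem 4.1.** *If $m\ge4\sqrt{(p+1)\eta}$, then $MS(\tilde f_H)=\mathcal B^u_{p,\infty}\cap W_{r,p}$.*

### 4.2. Maxiset of the hard tree procedure

**Definition 4.2.** The spaces $W^T_{r,p}$ and $V^T_{r,p}$ consist of the $f\in\mathbb L_p$ such that, respectively,
$$\sup_{\lambda>0}\lambda^{r-p}\Big\|\sum_{j(I)<j_\lambda,\ I\notin T_\lambda}\beta_I\psi_I\Big\|_p^p<\infty,\qquad \sup_{0<\lambda<1/2}\frac{\lambda^r\,w(T_\lambda)}{\log^{p/2}(1/\lambda)}<\infty .$$

For $p=2$ the first is Autin's space $W^T_{r,\eta}$. By (2.1), $f\in\mathcal B^u_{p,\infty}\cap W^T_{r,p}$ if and only if
$$\|f-\Pi_{T_\lambda}f\|_p^p\le C\lambda^{p-r}\qquad\text{for all }\lambda>0.\tag{4.1}$$

**Theorem 4.2.** *Let $1<p<\infty$ and $m\ge4\sqrt{(p+1)\eta}$. Then*
$$MS(\tilde f_T)=\mathcal B^u_{p,\infty}\cap W^T_{r,p}\cap V^T_{r,p}.$$
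*The space $V^T_{r,p}$ can be omitted if and only if $p\ge2$.*

The omission for $p\ge2$ rests on the following extension of Proposition 5.2 of [2].

**Proposition 4.1.** *Assume (4.1) and let $0<\lambda<1/2$. Then $w(T_\lambda)\le C\lambda^{-r}\log(1/\lambda)$ if $p=2$, and $w(T_\lambda)\le C\lambda^{-r}$ if $p>2$.*

### 4.3. Maxiset of Lepski's rule

Whenever $\hat f_L$ is involved, we assume $m>30\kappa\sqrt{p\eta}$. This implies the condition on $m$ in the two previous theorems.

**Theorem 4.3.** *Let $p+r>2$, that is, $p>(1+2s)/(1+s)$. Suppose either that $K$ is regular and $\psi\in C^{N-1,1}$, or that $K$ is the Haar kernel and $\psi$ the Haar wavelet. Then*
$$MS(\hat f_L)=\mathcal B^u_{p,\infty}\cap W_{r,p}.$$

The inclusion $\supseteq$ is essentially that of [13], and the new part is the converse. The proof uses two propositions. Put
$$d_j(t)=2^{-j/2}|K_{j+1}f(t)-K_jf(t)|,\qquad D(\lambda)=\sum_{0\le j<j_\lambda}2^{jp/2}\,\big|\{t\in[0,1):d_j(t)>\lambda\}\big| .$$

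**Proposition 4.2.** *For any kernel, small $\epsilon$ and $\lambda=\lambda_\epsilon$,*
$$\big(\mathbb E\|\hat f_L-K_{j_\lambda}f\|_p^p\big)^{1/p}\le C\lambda+C\sum_{v\ge1}2^{-v}\lambda\,D(2^{-v}\lambda)^{1/p},\tag{4.2}$$
$$\mathbb E\|\hat f_L-f\|_p^p\ge c\,\epsilon^pD(2\lambda).\tag{4.3}$$

These bounds leave a logarithmic gap, because (4.3) involves $\epsilon$ rather than $\lambda_\epsilon$. The next proposition closes it. Let $I^*$ be the interval concentric with $I$ of length $(2R+1)|I|$, and define the local oscillation
$$M_I=|I|^{-1/2}\inf_{P\in\mathcal P}\int_{I^*}|f-P| .$$

**Proposition 4.3.** *If $K$ is regular, $p+r>2$ and $f\in MS(\hat f_L)$, then*
$$\sup_{\lambda>0}\lambda^r\,w\{I:M_I>\lambda\}<\infty.\tag{4.4}$$

**Remark 4.1.** For a regular kernel, the inclusion $\subseteq$ in Theorem 4.3 does not use the smoothness of $\psi$. For the Haar kernel, the inclusion $\supseteq$ holds for all $p>1$.

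## 5. On the performances of the three procedures

### 5.1. Consequences of previous results

**Proposition 5.1.**

1. *For all $p$, $W_{r,p}\subseteq W^T_{r,p}$.*
2. *For $p>2$, $\mathcal B^u_{p,\infty}\cap W^T_{r,p}\subseteq W_{r,p}$.*
3. *For $p\le2$, $\mathcal B^u_{p,\infty}\cap W^T_{r,p}\cap V^T_{r,p}\not\subseteq W_{r,p}$.*
4. *For $p<2$, $\mathcal B^u_{p,\infty}\cap W_{r,p}\not\subseteq V^T_{r,p}$.*

**Corollary 5.1.** *Under the assumptions of Theorem 4.3, the maxisets compare as follows.*

| Loss | Comparison |
|---|---|
| $p>2$ | $MS(\hat f_L)=MS(\tilde f_H)=MS(\tilde f_T)$ |
| $p=2$ | $MS(\hat f_L)=MS(\tilde f_H)\subsetneq MS(\tilde f_T)$ |
| $\frac{1+2s}{1+s}<p<2$ | $MS(\hat f_L)=MS(\tilde f_H)$, and neither this set nor $MS(\tilde f_T)$ contains the other |

*The comparisons of $\tilde f_H$ with $\tilde f_T$ need only the assumptions of Theorem 4.2.*

The second row answers the question in Section 6.1 of [2]. It also shows that, for the quadratic loss, the hard tree procedure strictly outperforms the rule on which it was modelled.

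### 5.2. On the condition $p+r>2$

This condition cannot be dropped from Theorem 4.3.

**Proposition 5.2.** *For the Haar kernel and the Haar wavelet, if $p=(1+2s)/(1+s)$, then $MS(\tilde f_H)\subsetneq MS(\hat f_L)$.*

## 6. Conclusion

For $p\ge2$, Lepski's rule attains the rate on exactly the same functions as hard thresholding. The hard tree procedure strictly improves on hard thresholding for the quadratic loss, and for no other $p\in(1,\infty)$. We have not identified the maxiset of Lepski's rule for $p\le(1+2s)/(1+s)$, and we do not know whether this restriction is needed for regular kernels.

## 7. Appendix

### 7.1. Two lemmas

In this subsection $K$ is regular. We extend $\beta_J$ and $M_J$ periodically to the dyadic intervals of $\mathbb R$ of length at most 1. For $i\in\mathbb Z$, write $J\sim_iI$ if $|J|=2^{-i}|I|$ and $J^*\cap I^*\ne\emptyset$.

Given $I$ there are at most $C\max(1,2^i)$ such $J$, and given $J$ at most $C\max(1,2^{-i})$ such $I$. So, for periodic $c_J\ge0$, with the weighted sums taken over one period,
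$$\sum_Iw_I\sum_{J\sim_iI}c_J\le C\chi_i\sum_Jw_Jc_J,\qquad \chi_i=\begin{cases}2^{i(1-p/2)},&i\ge0,\\ 2^{|i|p/2},&i<0.\end{cases}\tag{7.1}$$

The first lemma collects standard facts. Let $\omega(h)=\sup_{|z|\le h}\|f(\cdot+z)-f\|_p$.

**Lemma 7.1.**

*(a) Let $j(I)=j$ and $0\le a\le N$. Almost everywhere on $I$,*
$$|(K_{j+1}f-K_jf)^{(a)}|\le C2^{j(a+1/2)}M_I,\qquad |(K_jf)^{(N)}|\le C2^{j(N+1/2)}M_I .$$
*Moreover $\int_I|f-K_jf|\le C2^{-j/2}M_I$ and $|\beta_I|\le CM_I$.*

*(b) We have $\sum_{j(I)=j}w_IM_I^p\le C\omega(2^{-j})^p$. For $0<\alpha<1$, the conditions $\|f-K_jf\|_p=O(2^{-j\alpha})$ and $\omega(h)=O(h^\alpha)$ are equivalent. They imply $f\in\mathcal B^\alpha_{p,\infty}$, and follow from it if $\psi$ is Lipschitz.*

*(c) If $\psi\in C^{N-1,1}$, $p+r>2$ and $f\in W_{r,p}$, then (4.4) holds.*

*Proof.* (a) Each left side depends only on $f$ restricted to $I^*$, and is unchanged when an element of $\mathcal P$ is subtracted from $f$. Subtract a best approximation, and bound the kernel, its derivative or the wavelet by its supremum.

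(b) For the first bound, take for $P$ the mean of $f$ on $I^*$ and use Jensen's inequality. Since $K$ reproduces constants,
$$\|f-K_jf\|_p+2^{-j}\|(K_jf)'\|_p\le C\omega(2^{-j}).$$
This gives one implication, and also
$$\omega(2^{-j-l})\le2\|f-K_jf\|_p+C2^{-l}\omega(2^{-j}).$$
For the other implication, fix $l$ with $C2^{-l}\le2^{-l\alpha}/2$ and iterate, as in Berens and Lorentz [9].

Let $f_j=\sum_{j(I)=j}\beta_I\psi_I$. By (a), $\|f_j\|_p^p\asymp\sum_{j(I)=j}w_I|\beta_I|^p\le C\omega(2^{-j})^p$, which gives membership in $\mathcal B^\alpha_{p,\infty}$. If $\psi$ is Lipschitz, then $\|f_j'\|_p\le C2^j\|f_j\|_p$. Hence $\omega(h)\le C\sum_j\min(1,2^jh)\|f_j\|_p$, which gives the converse.

(c) Expand $f$, and apply Taylor's formula to the wavelets coarser than $I$. This yields
$$M_I\le C\sum_{i\in\mathbb Z}e_i\sum_{J\sim_iI}|\beta_J|,\qquad e_i=\begin{cases}2^{-i/2},&i\ge0,\\2^{-|i|(N+1/2)},&i<0.\end{cases}$$
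By (7.1), the $i$th term is an operator on $\ell^\rho(w)$ whose norm, raised to the power $\rho$, is at most $Ce_i^\rho\chi_i2^{i_+(\rho-1)_+}$. This decays geometrically in $|i|$ when
$$\max\{2-p,\ p/(1+2N)\}<\rho<p .$$
Choose $\rho_0<r<\rho_1$ in this range. Splitting $\beta$ at height $\lambda$ gives
$$w\{M_I>\lambda\}\le C\sum_{|\beta_J|>\lambda}w_J|\beta_J/\lambda|^{\rho_0}+C\sum_{|\beta_J|\le\lambda}w_J|\beta_J/\lambda|^{\rho_1}\le C\lambda^{-r}.\qquad\square$$

The second lemma is the rigidity statement. Let $\Omega$ be a bounded open interval, $F\in\mathbb L_1(\Omega)$, $F_i\in C^{N-1,1}(\bar\Omega)$ for $i\in\mathbb Z$, and $\tau\in(-\infty,+\infty]$. For $x>0$ put
$$G_i=F_{i+1}-F_i,\qquad g_i=2^{-i/2}|G_i|,\qquad L(x)=\lceil\tau-2\eta\log_2x\rceil,$$
$$k(t,x)=\inf\{i\in\mathbb Z:\ i\le L(x),\ g_l(t)\le x\text{ for all }i\le l<L(x)\}.$$
Thus $k(t,x)$ is the level chosen by the noiseless rule at threshold $x$. When $k(t,x)=-\infty$, the limit $F_{-\infty}(t)=\lim_{i\to-\infty}F_i(t)$ exists. The definition gives
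$$x\ge\sup_{l\ge h}g_l(t)\ \Longrightarrow\ k(t,x)\le h,\tag{7.2}$$
$$k(t,x)\le i\le L(x)\ \Longrightarrow\ |F_{k(t,x)}(t)-F_i(t)|\le3x2^{i/2}.\tag{7.3}$$

**Lemma 7.2.** *Assume that:*

*(a) $\|F_i^{(N)}\|_\infty\to0$ as $i\to-\infty$, and $g_i\to0$ a.e. as $i\to+\infty$;*

*(b) $F(t)=F_{k(t,x)}(t)$ for a.e. $(t,x)\in\Omega\times(0,\infty)$;*

*(c) $F_i(t)=K_iF(t)$ if $i\ge0$ and $\operatorname{dist}(t,\partial\Omega)>R2^{-i}$.*

*Assume also one of the following:*

*(d1) $\sup_{i\ge0}\|g_i\|_\infty<\infty$;*

*(d2) for some $\delta>0$, all large $l$ and all $t,t'\in\Omega$,*
$$|G_{-l}(t)-G_{-l}(t')|\le2^{-\delta l}(1+|G_{-l}(t)|).$$

*Then $F$ coincides a.e. with an element of $\mathcal P$.*

*Proof under (d1).* Let $\mathcal Z=\{t:\sup_{l\le0}g_l(t)<\infty\}$. At each point of $\mathcal Z$, $F_i$ converges as $i\to-\infty$. If $\mathcal Z$ has at least $N$ points, Lagrange interpolation and (a) show that $F_i$ converges uniformly to some $P\in\mathcal P$. Letting $x\to\infty$ in (b) and using (7.2), we get $F=P$ a.e. So assume that $\mathcal Z$ is finite.

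Let $t_0\notin\mathcal Z$ and $h\in\mathbb Z$. Choose $x_0>\sup_{l\ge h}\|g_l\|_\infty$, different from all the $g_l(t_0)$, with $L$ constant near $x_0$. Then $k_0=k(t_0,x_0)$ is finite and at most $h$. Near $(t_0,x_0)$, the identity $k(t,x)=k_0$ follows from finitely many strict inequalities, so it holds in a neighbourhood. By (b), $F=F_{k_0}$ a.e. near $t_0$.

The distributional derivative $F^{(N)}$ is therefore bounded by $\sup_{i\le h}\|F_i^{(N)}\|_\infty$ on $\Omega\setminus\mathcal Z$. Letting $h\to-\infty$, we see that $F$ is piecewise in $\mathcal P$, with finitely many pieces.

Suppose that two different pieces meet at $t_0$, and write $z=t-t_0$. Let $b\le N-1$ be the lowest order at which their derivatives differ at $t_0$. Subtract one of the two polynomials and use (c). We find $i_0\ge0$ and a neighbourhood of $t_0$ on which, for $l\ge i_0$ and $0\le a\le N$,
$$|G_l^{(a)}|\le C2^{l(a-b)},\qquad G_l(t)=0\ \text{ if }|z|>R2^{-l}.\tag{7.4}$$

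*Case 1: $G_l^{(a)}(t_0)=0$ for all $a\le b$ and $l\ge i_0$.* Taylor's formula gives $|G_l(t)|\le C2^l|z|^{b+1}$. By the support property in (7.4),
$$\sup_{l\ge i_0}g_l(t)\le C_1|z|^{b+1/2}.$$
For a.e. small $z$, choose $x$ between $C_1|z|^{b+1/2}$ and twice this number such that the identity in (b) holds. Then $k(t,x)\le i_0\le L(x)$, and (7.3) gives $F(t)-F_{i_0}(t)=O(|z|^{b+1/2})$. As $F_{i_0}\in C^b$, the two pieces agree to order $b$, a contradiction.

*Case 2: otherwise.* Let $a\le b$ be the least integer such that $G_{l_0}^{(a)}(t_0)\ne0$ for some $l_0\ge i_0$. Put $c_l=2^{-l/2}|G_l^{(a)}(t_0)|/a!$. By (7.4), $g_l(t)\le C2^{-l/2}|z|^a$ for $l\ge i_0$. Hence $c_l\to0$ as $l\to\infty$, and $g_l(t)/|z|^a\to c_l$ as $z\to0$, uniformly in $l\ge i_0$.

Choose $0<y<c_{l_0}$, different from all the $c_l$, such that $L$ is constant near $y$ and $L(y)>l_0$. For $y'$ near $y$ and small $z\neq0$,
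$$\{l\ge i_0:g_l(t)>y'|z|^a\}=\{l\ge i_0:c_l>y\}.$$
This is a fixed finite set containing $l_0$. Moreover $L(y'|z|^a)$ is constant if $a=0$, and tends to infinity as $z\to0$ if $a\ge1$. So $k(t,y'|z|^a)$ equals the same integer $k_0$ on both sides of $t_0$. By (b), $F=F_{k_0}\in C^{N-1}$ a.e. near $t_0$, again a contradiction.

*Proof under (d2).* Let $\Omega_0$ be the set of $t$ such that $g_i(t)\to0$ as $i\to+\infty$ and the identity in (b) holds for a.e. $x$. It has full measure. Take distinct $t_0,\dots,t_N\in\Omega_0$ and $0<\gamma<1$. Let $h$ be so large that (d2) holds for $l>h$ and $6\sum_{l>h}2^{-\delta l}<\gamma$. Then take $h'>h$ so large that $x_1=\gamma2^{h'/2}$ exceeds $g_l(t_a)$ for all $l\ge-h$ and all $a$.

Let $h<l\le h'$. If the interval $g_{-l}(\Omega)$ meets $[x_1,2x_1]$, then by (d2) its length is at most
$$2\cdot2^{-\delta l}(2^{h'/2}+2x_1)\le6\cdot2^{-\delta l}x_1/\gamma .$$
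These lengths add up to less than $x_1$. So some $x\in[x_1,2x_1]$ avoids all these intervals and satisfies the identity in (b) at every $t_a$.

For each $l\ge-h'$, the inequality $g_l(t_a)\le x$ now holds for all $a$ or for none. Hence
$$i=\max\{k(t_a,x),\ \min(-h',L(x))\}$$
does not depend on $a$. We have $i\le-h$ by (7.2). Either $i=k(t_a,x)$ or $i\le-h'$, so $|F(t_a)-F_i(t_a)|\le6\gamma$ by (7.3).

The divided difference of $F_i$ at $t_0,\dots,t_N$ is at most $\|F_i^{(N)}\|_\infty/N!$ in absolute value. Letting $h\to\infty$ and then $\gamma\to0$, we find that the divided difference of $F$ is zero. So $F$ agrees on $\Omega_0$ with an element of $\mathcal P$. $\square$

### 7.2. Proofs of Propositions

*Proof of Proposition 4.1.* As in [2], we count leaves. A leaf $I$ of $T_\lambda$ satisfies $2^{v-2}\lambda<|\beta_I|\le2^{v-1}\lambda$ for some $v\ge1$. None of its strict descendants lies in $H_\lambda$, so $I\notin T_{2^v\lambda}$. By (2.2) and (4.1), the leaves with a given $v$ have weight at most $C(2^v\lambda)^{-r}$. Summing over $v$ and over ancestors, we get
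$$w(T_\lambda)\le C\lambda^{-r}\sum_{0\le l<j_\lambda}2^{-l(p/2-1)}.\qquad\square$$

*Proof of Proposition 4.2.* Fix $t$, and put
$$\zeta=\epsilon\max_{0\le j\le j_\lambda}2^{-j/2}|\xi_j(t)|,\qquad \mathcal E_t=\{\zeta\le\lambda/15\}.$$
Since $(1+\sqrt2)/15<1/6$, on $\mathcal E_t$ we have
$$d_l(t)\le\tfrac76\lambda\ \text{ for }\hat\jmath\le l<j_\lambda,\qquad d_{\hat\jmath-1}(t)>\tfrac56\lambda\ \text{ if }\hat\jmath>0.\tag{7.5}$$
Therefore, on $\mathcal E_t$,
$$|\hat f_L-K_{j_\lambda}f|\le\lambda2^{\hat\jmath/2}+\sum_{\hat\jmath\le l<j_\lambda}2^{l/2}d_l\le C\lambda+C\sum_{l<j_\lambda}2^{l/2}\min(d_l,\lambda).$$
Now $\min(d_l,\lambda)\le\sum_{v\ge1}2^{1-v}\lambda\mathbf 1\{d_l>2^{-v}\lambda\}$. For $\mu\le\lambda$, comparison with the largest term gives
$$\Big\|\sum_{l<j_\lambda}2^{l/2}\mathbf 1\{d_l>\mu\}\Big\|_p^p\le CD(\mu).$$
Outside $\mathcal E_t$, (3.2) gives $|\hat f_L-K_{j_\lambda}f|\le C2^{j_\lambda/2}\zeta$. By (3.1), a union bound and the Cauchy–Schwarz inequality,
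$$2^{j_\lambda p/2}\,\mathbb E[\zeta^p\mathbf 1_{\mathcal E_t^c}]\le C\lambda^{-\eta p}(j_\lambda+1)\,\epsilon^{p+m^2/(900\kappa^2)}\le C\lambda^p.\tag{7.6}$$
Minkowski's inequality now gives (4.2).

For (4.3), let $j^*$ be the largest $j<j_\lambda$ with $d_j(t)>2\lambda$, if there is one. On $\mathcal E_t$, which has probability at least $3/4$, we have $\hat\jmath>j^*$. By the lower bound in (3.1),
$$\mathbb P\big(\exists j>j^*:\ |\hat K_j(t)-f(t)|\le c_0\epsilon2^{j^*/2}\big)\le Cc_0\sum_{j>j^*}2^{(j^*-j)/2}\le\tfrac14$$
for small $c_0$. Hence
$$\mathbb E|\hat f_L(t)-f(t)|^p\ge c\epsilon^p2^{j^*p/2}\ge c\epsilon^p\sum_{j<j_\lambda}2^{jp/2}\mathbf 1\{d_j(t)>2\lambda\}.$$
Integrate in $t$. $\square$

*Proof of Proposition 4.3.* Put $\Phi(\lambda)=\lambda^rw\{M_I>\lambda\}$, and suppose that $\Phi$ is unbounded.

**1. Choice of thresholds.** By (4.3), $D(\lambda)\le C\lambda^{-r}\log^{p/2}(1/\lambda)$ for small $\lambda$. Then (4.2) gives
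$$\|f-K_{j_\lambda}f\|_p\le C\lambda^{1-r/p}\log^{1/2}(1/\lambda).$$
By Lemma 7.1(b), $\omega(h)=O(h^{u/2})$ and
$$w\{M_I>\lambda\}\le\sum_{j\ge0}\min\{2^{jp/2},\,C\lambda^{-p}2^{-jup/2}\}\le C\lambda^{-q}$$
for all $\lambda>0$ and any $q\in[p/(1+u),p]$. Fix such a $q$ with $\max(1,r)<q<p$.

The supremum over $\lambda$ of $\Phi(\lambda)\min(1,n\lambda)^{q-r}$ is finite, and tends to infinity with $n$. Let $\lambda_n$ attain at least half of it. Then $\Phi_n=\Phi(\lambda_n)\to\infty$, so $\lambda_n\to0$, and
$$\Phi(x\lambda_n)\le2\Phi_n\max(1,1/x)^{q-r}\qquad\text{for all }x>0.$$
With $\tilde M_J=M_J/\lambda_n$ and $\mathcal S=\{I:\tilde M_I>1\}$, this reads
$$w\{\tilde M_J>x\}\le2\,w(\mathcal S)\max(x^{-r},x^{-q}).\tag{7.7}$$

**2. Choice of an interval.** Draw $I\in\mathcal S$ with probability $\pi(I)=w_I/w(\mathcal S)$, and write $j=j(I)$. Let $\mathcal N_i(x)$ be the number of $J\sim_iI$ with $\tilde M_J>x$. By (7.1) and (7.7),
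$$\mathbb E_\pi\mathcal N_i(x)\le C\chi_i\max(x^{-r},x^{-q}).\tag{7.8}$$

For $\mu$ below a small fixed constant, let $\mathcal R_\mu(t)=\mathbb E|\hat f_L(t)-f(t)|^p$, computed at the small noise level for which $\lambda_\epsilon=\mu$. For larger $\mu$ put $\mathcal R_\mu=0$. Thus $\int_0^1\mathcal R_\mu\le C\mu^{p-r}$ for all $\mu$. Define
$$Y_I=\int_0^\infty e^{-x}\,\frac1{|I|}\int_{I^*}\min\{1,\ \lambda_n^{-p}2^{-jp/2}\mathcal R_{x\lambda_n}(t)\}^2\,dt\,dx .$$

Fix $\sigma\in(s,N)$. We claim that there are $\delta\in(0,1/2)$ and an integer $A$ such that, for every large $n$, some $I\in\mathcal S$ has all of the following properties.

- **(C1)** $\tilde M_J\le A2^{|i|(\sigma+1/2)}$ for all $i$ and all $J\sim_iI$.
- **(C2)** $\Sigma_i:=2^{-i/2}\sum_{J\sim_iI}\tilde M_J\le2^{-\delta i}$ for all $i\ge A$.
- **(C3)** If $p>2$, then $\tilde M_J\le A$ for all $i\ge0$ and all $J\sim_iI$.
- **(C4)** If $p\le2$ and $A\le l\le j$, then $G=\lambda_n^{-1}2^{-j/2}(K_{j-l+1}f-K_{j-l}f)$ satisfies $|G(t)-G(t')|\le2^{-\delta l}(1+|G(t)|)$ for all $t,t'\in I^*$.
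- **(C5)** $j\ge p^{-1}\log_2\Phi_n$ and $Y_I\le\Phi_n^{-1/2}$.

We bound the probability that each property fails, with constants independent of $n$ and $A$.

*(C1) and (C3).* We have $\chi_i\le2^{|i|p/2}$ and $p/2=r(s+1/2)$. By (7.8), (C1) fails with probability at most $CA^{-r}\sum_i2^{-|i|r(\sigma-s)}\le CA^{-r}$. For $p>2$ we have $\sum_{i\ge0}\chi_i<\infty$, so the same bound holds for (C3).

*(C2).* Start from
$$\min(1,\Sigma_i)\le2^{-i/2}\int_0^{2^{i/2}}\mathcal N_i(x)\,dx .$$
Use $\mathcal N_i\le C2^i$ for $x\le2^{-ip/(2q)}$, and (7.8) for larger $x$. For $i\ge1$ this gives
$$\mathbb E_\pi\min(1,\Sigma_i)\le C2^{-i(p/q-1)/2}+Ci\,2^{i(1-p+(1-r)_+)/2}.$$
Both exponents are negative, because $q<p$, $p>1$ and $p+r>2$. For small $\delta$ the right side is at most $C2^{-2\delta i}$. By Markov's inequality, (C2) fails with probability at most $C2^{-\delta A}$.

*(C4).* Fix $l$, and put $\theta=2^{-\delta l}$ and $U_J=2^{-l/2}\tilde M_J/\theta$. On an interval $J$ of level $j-l$, Lemma 7.1(a) gives
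$$|G|\le C\theta U_J,\qquad |G^{(N)}|\le C\theta U_J|J|^{-N}.$$
If the inequality in (C4) fails, then $|G|>\theta/2$ somewhere on $I^*$. So $I^*$ meets such a $J$ with $U_J>c$.

Cut this $J$ into at most $CU_J^{1/N}$ pieces, on each of which $|G-P|\le\theta/4$ for some $P\in\mathcal P$. Suppose that $I^*$ lies in one piece, and that $P$ is constant or has all its complex zeros at distance at least $C|I|/\theta$ from $I^*$. Factoring $P$ gives $|P(t)-P(t')|\le\theta|P(t)|$ on $I^*$, and the inequality in (C4) follows.

Choose $\rho\in(rs/N,r)$. By the above, the number of failing $I$ for which $I^*$ meets $J$ is at most
$$C\min\{\theta^{-1}U_J^{1/N},\,2^l\}\le C\theta^{-1}U_J^\rho\,2^{l(1-N\rho)_+}.$$
Each of them has weight $2^{l(p/2-1)}w_J$. Since $\theta2^{l/2}\ge1$ and $\rho<r$, (7.7) gives
$$\sum_{U_J>c}w_JU_J^\rho\le Cw(\mathcal S)(\theta2^{l/2})^{-r}.$$
As $(p-r)/2=rs$, the probability of failure at $l$ is at most
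$$C\,2^{\,l\,[\,rs-\min(1,N\rho)+\delta(1+r)\,]}.$$
Here $rs<N\rho$, and $rs<1$ because $p\le2$. For small $\delta$ the bound is at most $C2^{-\delta l}$. So (C4) fails with probability at most $C2^{-\delta A}$.

*(C5).* We have $w(\mathcal S)=\Phi_n\lambda_n^{-r}\ge\Phi_n$, while the excluded levels have total weight at most $C\Phi_n^{1/2}$. Next,
$$\sum_{j\ge0}2^{jp/2}\min(1,z2^{-jp/2})^2\le Cz\qquad\text{for }z\ge0.$$
Hence $\sum_Iw_IY_I\le C\lambda_n^{-r}$ and $\mathbb E_\pi Y_I\le C/\Phi_n$. So (C5) fails with probability at most $C\Phi_n^{-1/2}$.

The claim follows by fixing $\delta$ small and then $A$ large. Let $I_n=[a_n,a_n+2^{-j_n})$ be an interval it provides. Note that $j_n\to\infty$.

**3. Passage to the limit.** Let $P_n\in\mathcal P$ attain the infimum in $M_{I_n}$. On $\Omega=(-R,R+1)$ put
$$\Lambda_nh(t)=\lambda_n^{-1}2^{-j_n/2}(h-P_n)(a_n+2^{-j_n}t),$$
$$F^n=\Lambda_nf,\qquad F_i^n=\Lambda_nK_{j_n+i}f,\qquad g_i^n=2^{-i/2}|F^n_{i+1}-F^n_i|\qquad(i\ge-j_n).$$
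In $\mathbb L_1(\Omega)$ we have
$$1<\operatorname{dist}(F^n,\mathcal P)=\|F^n\|_1\le A.\tag{7.9}$$
Lemma 7.1(a) gives
$$2^{-i(N+1/2)}\|(F_i^n)^{(N)}\|_\infty+\|g_i^n\|_\infty\le C\max_{J\sim_iI_n}\tilde M_J,\qquad \|F^n-F_i^n\|_1\le C\Sigma_i\quad(i\ge0).$$
In particular, by (C1),
$$\|(F_i^n)^{(N)}\|_\infty\le CA\,2^{i(N-\sigma)}\qquad\text{for }i\le0.\tag{7.10}$$

These bounds show that, for each $i$, the sequence $(F_i^n)_n$ is bounded in $C^{N-1,1}(\bar\Omega)$. Along a subsequence, $F_i^n\to F_i$ uniformly for every $i$, and $F_i$ inherits the bounds. By (C2), $(F^n)$ is then Cauchy in $\mathbb L_1(\Omega)$. By (7.9), its limit $F$ is not in $\mathcal P$.

We also have $\|g_i^n\|_1\le C2^{-i/2}$ for $i\ge A$. So $\sum_{i\ge0}g_i$ is integrable, and $\sum_{i\ge0}|g_i^n-g_i|\to0$ in $\mathbb L_1$. Together with (7.10), this gives assumption (a) of Lemma 7.2. Assumption (c) passes to the limit from $F^n$, for which it holds because $2^{j_n+i}a_n$ is an integer when $i\ge0$. Property (C3) gives (d1) if $p>2$, and (C4) gives (d2) if $p\le2$.

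Take a further subsequence along which:

- $F^n\to F$ and $\sum_{i\ge0}|g_i^n-g_i|\to0$ a.e.;
- $\tau_n=2\eta\log_2(1/\lambda_n)-j_n$ tends to some $\tau\in[-\infty,+\infty]$;
- $\lambda_n^{-p}2^{-j_np/2}\mathcal R_{x\lambda_n}(a_n+2^{-j_n}t)\to0$ for a.e. $(t,x)$, as (C5) allows.

**4. The limit is reproduced exactly.** Fix $(t,x)$ at which these convergences hold and $g_i(t)\to0$ as $i\to+\infty$. Run Lepski's rule at the point $a_n+2^{-j_n}t$, at the noise level $\epsilon_n$ with $\lambda_{\epsilon_n}=x\lambda_n$. Put
$$\hat F_i^n=\Lambda_n\hat K_{j_n+i}(t),\qquad \hat k_n=\hat\jmath-j_n,\qquad L_n=j_{x\lambda_n}-j_n=\lceil\tau_n-2\eta\log_2x\rceil .$$
Then $\hat F^n_{\hat k_n}\to F(t)$ in probability. There are $O(\log(1/\epsilon_n))$ levels, and $\epsilon_n/\lambda_n=O(\log^{-1/2}(1/\epsilon_n))$. So (3.1) and a union bound give
$$\max_{-j_n\le i\le L_n}2^{-i/2}|\hat F_i^n-F_i^n(t)|\to0\quad\text{in probability}.\tag{7.11}$$
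By (3.2), we also have
$$|\hat F^n_{\hat k_n}-\hat F^n_i|\le3x2^{i/2}\qquad\text{if }\hat k_n\le i\le L_n.\tag{7.12}$$

Suppose that $\tau=-\infty$. Taking $i=L_n$ shows that $F^n_{L_n}(t)\to F(t)$. For a suitable fixed $x$, this holds for a.e. $t$. By (7.10), all divided differences of order $N$ of $F$ then vanish on a set of full measure. So $F\in\mathcal P$, a contradiction.

Suppose that $\tau>-\infty$. Discard the null set of $(t,x)$ where $x$ is a discontinuity of $L$ or equals some $g_l(t)$. Then $L_n\to L(x)$, and $\inf_{l\ge h}|g_l(t)-x|>0$ for each $h$. Hence, by (7.11), the following holds with probability tending to 1: for all $h\le l<L_n$, the inequality (3.2) holds at level $j_n+l$ if and only if $g_l(t)\le x$.

If $k(t,x)$ is finite, it follows that $\hat k_n=k(t,x)$ with probability tending to 1, so $F(t)=F_{k(t,x)}(t)$. If $k(t,x)=-\infty$, then for each $h\le L(x)$ we have $\hat k_n\le h$ with probability tending to 1. By (7.12), $|F(t)-F_h(t)|\le3x2^{h/2}$, so $F(t)=F_{-\infty}(t)$.

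Thus assumption (b) holds. Lemma 7.2 gives $F\in\mathcal P$, a contradiction. $\square$

*Proof of Proposition 5.1.*

1. If $f\in W_{r,p}$, grouping the coefficients by size and using (2.1) and (2.2) gives
$$\Big\|\sum_{|\beta_I|\le\lambda}\beta_I\psi_I\Big\|_p\le C\sum_{v\ge0}(2^{-v}\lambda)^{1-r/p}\le C\lambda^{1-r/p}.\tag{7.13}$$
The sum defining $W^T_{r,p}$ is a subsum of this one.

2. By (2.2), $w\{|\beta_I|>\lambda\}\le w(T_\lambda)+C\lambda^{-p}\|f-\Pi_{T_\lambda}f\|_p^p$. For $\lambda<1/2$, apply (4.1) and Proposition 4.1. For larger $\lambda$, (2.2) suffices.

3. For large $n$ put $\mu_n=2^{-2^n}$, $j_n=2^{n+1}-1$ and $k_n=\lfloor(2-p+r)2^n\rfloor$. Any $2^{k_n}$ intervals of level $j_n$ have total weight $\asymp\mu_n^{-r}$. Also $j_n<j_\lambda$ whenever $\lambda\le\mu_n$.

   Choose an interval $Q_n$ of level $j_n-k_n-n\ge0$. From each of its $2^{k_n}$ descendants of level $j_n-n$, follow one path down to level $j_n$. Let $E_n$ be the set of endpoints at level $j_n$, and $A_n$ the set of the other intervals on these paths. Then $w(A_n)=\rho_nw(E_n)$, where
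$$n\le\rho_n=\sum_{l=1}^n2^{l(1-p/2)}\le C2^{np/2}.$$
   Define
$$f=\sum_nf_n,\qquad f_n=\mu_n\sum_{I\in E_n}\psi_I+\mu_n\rho_n^{-1/p}\sum_{I\in A_n}\psi_I .$$
   The $f_n$ occupy disjoint levels, and $\|f_n\|_p\le C\mu_n^{1-r/p}$. If $\mu_n\ge\lambda$, then $E_n\cup A_n\subseteq T_\lambda$. So (4.1) holds.

   In the tree generated by $E_n$, the intervals between $Q_n$ and $A_n$ have total weight at most $Cw(A_n)$. Those above $Q_n$ have total weight at most $j_n$. Hence
$$w(T_\lambda)\le C\sum_{\mu_n>\lambda/2}2^{np/2}\mu_n^{-r}\le C\lambda^{-r}\log^{p/2}(1/\lambda),$$
   and $f\in V^T_{r,p}$. But $(\mu_n\rho_n^{-1/p})^rw(A_n)\asymp\rho_n^{1-r/p}\to\infty$, so $f\notin W_{r,p}$.

4. Let $E_n'$ contain one descendant of level $j_n$ of each interval of level $k_n$, and put $f=\sum_n\mu_n\sum_{I\in E'_n}\psi_I$. Since $w(E_n')\asymp\mu_n^{-r}$, we have $f\in W_{r,p}$. The $n$th term has norm at most $C\mu_n^{1-r/p}\le C2^{-j_nu}$, so $f\in\mathcal B^u_{p,\infty}$. But $T_{\mu_n}$ contains the whole level $k_n$, so
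$$\mu_n^r\,w(T_{\mu_n})\ge\mu_n^r2^{k_np/2}\ge c\,\mu_n^{-(p-r)(1-p/2)}.$$
   For $p<2$ this excludes $f\in V^T_{r,p}$. $\square$

*Proof of Proposition 5.2.* Here $p+r=2$ and $r<1$. The inclusion is proved in Step 2 of Section 7.4. We show that it is strict.

For $n\ge n_0$ put $h_n=\lfloor\log_2n\rfloor$, and choose $\lceil4^{nr}\rceil$ dyadic intervals $Q$ of level $2n-2h_n$. For large $n_0$ their total length over all $n$ is less than 1, so they can all be taken disjoint. In each $Q$ choose a dyadic interval $Q'$ of level $2n$. Let $f=\mathbf 1_{Q'}-4^{-h_n}$ on $Q$, and $f=0$ outside these intervals.

The nonzero Haar coefficients correspond to the intervals $Q'\subsetneq I\subseteq Q$. At level $2n-l$, with $1\le l\le2h_n$, they have modulus $2^{-n-l/2}$ and total weight $\asymp2^{(n+l/2)r}$. Each large integer $e$ has $\asymp\log e$ representations $e=2n+l$. So, as $\lambda\to0$,
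$$w\{|\beta_I|>\lambda\}\asymp\lambda^{-r}\log\log(1/\lambda),\tag{7.14}$$
and $f\notin W_{r,p}$.

We now bound the bias on $\mathcal E_t$. It is zero outside the intervals $Q$. For $t\in Q$, the nonzero $d_j(t)$ occupy consecutive levels below $2n$, and grow by a factor $\sqrt2$ at each step.

- If $\hat\jmath>0$, then (7.5) gives $2^{-n}>\lambda$, hence $2n\le j_\lambda$. Since $5\sqrt2>7$, (7.5) also forces $d_{\hat\jmath}(t)=0$. Thus $K_{\hat\jmath}f(t)=f(t)$.
- If $\hat\jmath=0$, the bias is $|f(t)|$. All the $d_j(t)$ are at most $7\lambda/6$; for $j\ge j_\lambda$ this follows from $|f|\le1$. So $2^{-n-h_n}\le2\lambda$, and $2^{-n}\le2\lambda$ if $t\in Q'$.

For a given $n$, the integral of $|f|^p$ is $O(2^{-n(p-r)})$ over the sets $Q'$, and $O(2^{-(n+h_n)(p-r)})$ over the sets $Q\setminus Q'$. Hence the bias contributes $O(\lambda^{p-r})$.

On $\mathcal E_t$, either $\hat\jmath=0$ or $\hat\jmath-1$ is at most the largest $j<j_\lambda$ with $d_j(t)>\lambda/2$. By (3.1) and (7.14), the noise therefore contributes at most
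$$C\epsilon^p\big(1+w\{|\beta_I|>\lambda/2\}\big)=o(\lambda^{p-r}).$$
Outside $\mathcal E_t$ we have $|\hat f_L-f|\le C2^{j_\lambda/2}\zeta$, because $|f|\le1$, and (7.6) applies. So $f\in MS(\hat f_L)$. $\square$

### 7.3. Proof of Theorems 4.1 and 4.2

Let $(\tilde f,\hat S,S_\lambda)$ denote either $(\tilde f_H,\hat H,H_\lambda)$ or $(\tilde f_T,\hat T,T_\lambda)$. We show that $f\in MS(\tilde f)$ if and only if, for small $\lambda$,
$$\|f-\Pi_{S_\lambda}f\|_p^p\le C\lambda^{p-r}\qquad\text{and}\qquad w(S_\lambda)\le C\lambda^{-r}\log^{p/2}(1/\lambda).\tag{7.15}$$

Write $\lambda=\lambda_\epsilon$, so that $\epsilon\asymp\lambda\log^{-1/2}(1/\lambda)$. Let $\mathcal E$ be the event that $\epsilon|Z_I|\le\lambda/2$ whenever $j(I)<j_\lambda$. On $\mathcal E$ we have $S_{3\lambda}\subseteq\hat S\subseteq S_\lambda$. Moreover
$$\mathbb P(\mathcal E^c)\le2^{j_\lambda}\epsilon^{m^2/8}\le2\lambda^{2\eta p}.$$
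For a finite set $A$, put $\Xi_A=\|\sum_{I\in A}Z_I\psi_I\|_p^p$. By (2.2), $\mathbb E\,\Xi_A\ge cw(A)$. By (2.1) and Minkowski's inequality, $(\mathbb E\,\Xi_A^2)^{1/2}\le Cw(A)$. So $\mathbb E[\Xi_A\mathbf 1_{\mathcal E}]\ge cw(A)$ for small $\epsilon$, uniformly in $A$.

*STEP 1: necessity.* On $\mathcal E$, the coefficients of $\tilde f-f$ equal $-\beta_I$ outside $S_\lambda$, and $\epsilon Z_I$ on $S_{3\lambda}$. By (2.1),
$$\mathbb E\|\tilde f-f\|_p^p\ge c\|f-\Pi_{S_\lambda}f\|_p^p+c\,\epsilon^pw(S_{3\lambda}).$$
So $f\in MS(\tilde f)$ implies (7.15).

*STEP 2: sufficiency.* By (2.1), the contribution of $\mathcal E$ to the risk is at most
$$C\big(\epsilon^p+\|f-\Pi_{S_{3\lambda}}f\|_p^p+\epsilon^pw(S_\lambda)\big).$$
By the Cauchy–Schwarz inequality, the contribution of $\mathcal E^c$ is at most
$$C\big(\|f\|_p^p+\epsilon^p2^{j_\lambda p/2}\big)\mathbb P(\mathcal E^c)^{1/2}\le C\lambda^p .$$
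So (7.15) implies $f\in MS(\tilde f)$.

For $S_\lambda=T_\lambda$, (7.15) is the characterization in Theorem 4.2. The last assertion of that theorem follows from Proposition 4.1, and from parts 1 and 4 of Proposition 5.1.

For $S_\lambda=H_\lambda$, the first bound in (7.15) extends to all $\lambda>0$. It gives $f\in\mathcal B^u_{p,\infty}$ and, by (2.2), $w\{\lambda/4<|\beta_I|\le\lambda/2\}\le C\lambda^{-r}$. Summing over dyadic multiples of $\lambda$ gives $f\in W_{r,p}$. Conversely, membership in these two spaces implies (7.15), by (7.13). $\square$

### 7.4. Proof of Theorem 4.3

By (4.2), if $D(\lambda)\le C\lambda^{-r}$ for all $\lambda$, then $\mathbb E\|\hat f_L-K_{j_\lambda}f\|_p^p\le C\lambda^{p-r}$ for $\lambda=\lambda_\epsilon$. In that case
$$f\in MS(\hat f_L)\iff\|f-K_jf\|_p=O(2^{-ju}).\tag{7.16}$$
For a regular kernel, Lemma 7.1(a) gives $D(\lambda)\le w\{M_I>c\lambda\}$, so (4.4) implies (7.16). For the Haar kernel, $D(\lambda)\le w\{|\beta_I|>\lambda\}$, so $f\in W_{r,p}$ implies (7.16).

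*STEP 1: $MS(\hat f_L)\subseteq\mathcal B^u_{p,\infty}\cap W_{r,p}$.* Let $f\in MS(\hat f_L)$.

If $K$ is regular, Proposition 4.3 gives (4.4). Since $|\beta_I|\le CM_I$, we get $f\in W_{r,p}$. Then (7.16) and Lemma 7.1(b) give $f\in\mathcal B^u_{p,\infty}$.

Now let $K$ be the Haar kernel. The estimator has no coefficient at levels $j\ge j_{\lambda_\epsilon}$, so $f\in\mathcal B^u_{p,\infty}$ by (2.1). It remains to bound
$$\Psi(\lambda)=\sup_{y\ge\lambda}y^rw\{|\beta_I|>y\},$$
which is finite by (2.2).

Let $A\ge2$, take $\lambda$ small, and use the noise level with $\lambda_\epsilon=\mu:=A\lambda$. The event $\mathcal E$ of Section 7.3 has probability at least $1/2$. So we can fix an outcome in $\mathcal E$ with $\|\hat f_L-f\|_p^p\le C\mu^{p-r}$. For $J\in\hat H$ we then have $|\beta_J|>\mu/2$ and $|y_J|\le2|\beta_J|$.

Fix $I$. Let $i-1$ be the largest level of a member of $\hat H$ strictly containing $I$, with $i=0$ if there is none. Then $\hat K_i$ is constant on $I$. At a point $t\in I$, either $\hat\jmath(t)=i$, or $\hat\jmath(t)-1$ is the level of the smallest $J\in\hat H$ with $t\in J\subseteq I$. In the second case, the terms of $\hat f_L(t)-\hat K_i(t)$ indexed outside $\hat H$ add up to at most $C\mu|J|^{-1/2}$. So, on $I$,
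$$|\hat f_L-\hat K_i|\le C\sum_{J\in\hat H,\ J\subseteq I}|\beta_J|\,|J|^{-1/2}\mathbf 1_J,$$
and therefore
$$|\langle\hat f_L,\psi_I\rangle|\le C\sum_{J\in\hat H,\ J\subseteq I}|\beta_J|\,(|J|/|I|)^{1/2}.$$

Choose $\rho$ with $(2-p)_+<\rho<\min(1,r)$. Then
$$\sum_Iw_I|\langle\hat f_L,\psi_I\rangle|^\rho\le C\sum_{|\beta_J|>\mu/2}w_J|\beta_J|^\rho\sum_{l\ge0}2^{l(2-p-\rho)/2}\le C\mu^{\rho-r}\Psi(\lambda).$$
Combining this with (2.2), applied to $f-\hat f_L$, we obtain
$$\lambda^rw\{|\beta_I|>\lambda\}\le CA^{p-r}+CA^{\rho-r}\Psi(\lambda),$$
with $C$ independent of $A$. Fix $A$ so that $CA^{\rho-r}\le1/2$. The left side is bounded for $\lambda$ away from zero, by (2.2), and $\Psi$ is nonincreasing. Hence $\Psi(\lambda)\le C+\Psi(\lambda)/2$, and $f\in W_{r,p}$.

*STEP 2: $MS(\hat f_L)\supseteq\mathcal B^u_{p,\infty}\cap W_{r,p}$.* Let $f\in\mathcal B^u_{p,\infty}\cap W_{r,p}$.

If $K$ is regular, Lemma 7.1(c) gives (4.4), so (7.16) applies. Its right side holds by Lemma 7.1(b).

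For the Haar kernel, (7.16) applies for every $p>1$. Its right side is the definition of $\mathcal B^u_{p,\infty}$. $\square$
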